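\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ep}{\varepsilon}
\newcommand{\proof}{\noindent{\bf Proof}\ }
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Diffusion Limits of the Optimal Policy in Multi-dimensional Stochastic
Knapsack Problems with Continuous Prices: Brownian Bridges and Least-Energy Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the diffusion limit of the inventory under the exactly optimal
policy of a stochastic knapsack problem with several resources and batch
demands. Requests are i.i.d., ask for one of finitely many integer bundles, and
have price densities that are regular near the marginal prices. Suppose first
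that the dual of the fluid problem has a nonsingular Hessian on the binding
resources. Then the resources with a positive shadow price follow a Brownian
bridge. After a linear change of variables, the binding resources with zero
shadow price follow a Brownian motion steered into an orthant with least
energy. We also obtain the optimal thresholds of the marginal bundles up to
$o(n^{-1/2})$ and the value up to $O(1)$, where $n$ is the horizon. When the
dual solution is not unique, a different limit arises under transversality and
nonsingular noise. For continuous prices, this settles in corrected form a
conjecture of Lu (2008).

\medskip
\noindent\textbf{Keywords:} stochastic knapsack problem, diffusion
approximation, Brownian bridge, degeneracy.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60F17, 90C39, 93E20.
\end{abstract}

\section{Introduction}

The stochastic knapsack problem is the basic model for selling limited
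resources to requests that arrive over time. Its optimal policy is given by a
dynamic program whose size is exponential in the number of resources. Lu
\cite{lu} proposed to describe this policy by fluid and diffusion limits, as one
does for queues. That paper relates the fluid limit to a homogeneous
Monge-Amp\`ere equation, proposes driftless diffusion limits for unit demands
and for several resources, and conjectures one for general batch sizes. Here we
find the diffusion limit for batch demands, several resources and continuous
prices. It has a drift, even for unit demands, and at degenerate capacities it
need not be Gaussian.

The difficulty is one of precision. Over $n$ periods, policies whose values
differ by $O(1)$ can have different diffusion limits, while the fluid value is
typically wrong by order $\log n$ or more. The thresholds, which are differences
of the value function, are needed to accuracy $o(n^{-1/2})$, and with batches
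the value function need not be concave. Our method is to study these
differences along the optimal trajectory, where they are supermartingales.

The setup is as follows. There are $m$ resources and $n$ periods. In each
period an independent copy of $(P,Q)$ arrives, offering the total price $P$ for
the bundle $Q$. It must be accepted in full or rejected at once. We assume
throughout that:
\begin{itemize}
\item $Q$ takes finitely many values in $\Z_+^m$, and with probability
$\theta_0>0$ there is no request ($P=0$, $Q=0$);
\item for each bundle $q\ne0$, $\pr[Q=q,P\in dp]=f_q(p)\,dp$ with $f_q$ bounded
on $[0,\infty)$, and $\ex e^{\gamma P}<\infty$ for some $\gamma>0$.
\end{itemize}
With $s$ periods left and inventory $d\in\Z_+^m$, the optimal expected revenue
satisfies $V(0,d)=0$ and
\[
V(s,d)=V(s-1,d)+\ex\big[\big(P-V(s-1,d)+V(s-1,d-Q)\big)^+;\ Q\le d\big].
\]
The optimal policy accepts a request that fits when $P>V(s-1,d)-V(s-1,d-Q)$.
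The fluid approximation of $V(s,d)$ is $s\,u(d/s)$, where
\begin{equation}\label{fluid}
u(b)=\min_{\mu\ge0}\{g(\mu)+\mu\cdot b\},\qquad g(\mu)=\ex(P-\mu\cdot Q)^+ .
\end{equation}
We take initial inventories
\[
d_n=nb+\sqrt n\,x+o(\sqrt n),\qquad b\in(0,\infty)^m,\quad x\in\R^m,
\]
and fix a minimizer $\lambda$ in (\ref{fluid}). The last standing assumption
concerns the marginal prices $\lambda\cdot q$.
\begin{itemize}
\item Each bundle $q$ is either \emph{active}, meaning that $f_q$ is positive
and Lipschitz on a neighborhood of $\lambda\cdot q$ in $[0,\infty)$, or
\emph{inactive}, meaning that $f_q$ vanishes on such a neighborhood.
\end{itemize}
Let $\Gamma$ be the group, and $\mathcal S$ the subspace, generated by the
active bundles. Put
\[
\bar q=\ex[Q\one\{P>\lambda\cdot Q\}],\qquad
\Sigma={\rm Cov}(Q\one\{P>\lambda\cdot Q\}),\qquad
H=\sum_{q\ \rm active}f_q(\lambda\cdot q)\,qq^\top .
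\]
Optimality of $\lambda$ gives $\bar q\le b$, with equality on
$I=\{i:\lambda_i>0\}$. The resources in $J=\{j:\lambda_j=0,\ \bar q_j=b_j\}$
are called \emph{critical}, and those outside $I\cup J$ are called
\emph{slack}. We study
\[
X^n(t)=x+\frac1{\sqrt n}\sum_{i\le nt}\big(\bar q-Q_i\one\{i\hbox{ is accepted}\}\big),
\qquad
W^n(t)=\frac1{\sqrt n}\sum_{i\le nt}\big(\bar q-Q_i\one\{P_i>\lambda\cdot Q_i\}\big).
\]
Thus $X^n$ is the centered inventory under the optimal policy, and $W^n$
converges to a Brownian motion $W$ with covariance $\Sigma$.

Our main result, Theorem \ref{main}, assumes that $H$ is positive definite on
the coordinates $I\cup J$. Then $X^n_I$ converges to a Brownian bridge. The
critical coordinates, after a linear change of variables, converge to a Brownian
motion with the drift of least energy that makes its endpoint nonnegative. If
all $f_q$ are positive and locally Lipschitz on $[0,\infty)$ and the bundles
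span $\R^m$, this covers \emph{every} $b$ and $x$.

Earlier work falls into two groups. The first bounds expected losses.
Logarithmic bounds were obtained in \cite{lueker,jasin,bray}, and degenerate
capacities are treated in \cite{jmz,zhang}. In the related pricing problem,
\cite{ww} shows that re-solving the fluid problem loses $O(1)$ against the
optimal policy, and examines the critical capacity only numerically. The second
group proves limit laws for one resource and equal rewards, or for the closely
related selection of an increasing subsequence \cite{ans,gs,akx}. Closest to us
is \cite{gs}, where a Brownian bridge appears in the latter problem. I know of
no earlier proof of a functional limit theorem for the optimal policy with
several resources. That shadow prices are martingales is known for divisible
demand \cite{aa}; Lemma \ref{mart} is an approximate version for indivisible
requests. We do not treat atoms in the prices, such as the finite price lists
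with which \cite{lu} introduces the model, nor density jumps at $\lambda\cdot q$.

In Sec.~\ref{sec:mart} we prove the martingale estimates. Sec.~\ref{sec:second}
gives the expansion of the value function and the main theorem.
Sec.~\ref{sec:multi} treats multiple dual solutions.

\section{Martingale Results}\label{sec:mart}

It is convenient to work with an auxiliary problem. Delete the slack resources,
letting the bundles keep their labels, so that $b=\bar q$. Replace $P$ by
$\min(P,M)$, where $M$ is an upper bound for $P$ if there is one, and
$M=\log^2n$ otherwise. For large $n$ this does not change the remaining entries
of $\lambda,\bar q,\Sigma,H$. Finally, allow inventories in $\Z^m$, with terminal
value $V(0,d)=-2M\sum_id_i^-$.

In all proofs, $V$ and $g$ refer to this problem; Lemma \ref{reduce} transfers
the results to the original one. Constants $C,c>0$ do not depend on $n$ or $M$,
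and $C_M$ is a constant bounded by a polynomial in $M$.

By induction, $0\le V(s,d+e_i)-V(s,d)\le2M$ for the unit vectors $e_i$. From
$d\ge0$ the optimal policy never overdraws. Indeed, one can imitate any policy
but skip the requests that do not fit. The number skipped for lack of resource
$i$ is at most the final overdraft of $i$, so this loses at most $M$ for each
penalty $2M$ saved.

Let $D_s$ be the optimal inventory with $s$ periods left, and $\ex_s$ the
conditional expectation at that time. \emph{Martingales run in the direction of
decreasing $s$.} The threshold for bundle $q$ is $\lambda\cdot q+p_s(q)\ge0$,
where
\[
p_s(q)=V(s-1,D_s)-V(s-1,D_s-q)-\lambda\cdot q .
\]
A decision \emph{deviates} if it differs from the static rule, which accepts
when $P>\lambda\cdot Q$. Let $\pi_s(q)$ be the conditional probability of a
deviation on bundle $q$, and let $\ell_s(q)$ be the conditional expectation of
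$|P-\lambda\cdot q|$ times the indicator of that event. Put
$\ell_s=\sum_q\ell_s(q)$. The assumptions on the densities give
\begin{equation}\label{dev}
\pi_s(q)\le C\sqrt{\ell_s(q)};\qquad
\pi_s(q)\le C\ell_s(q)\ \ (q\hbox{ inactive});\qquad
p_s(q)^2\le C_M\ell_s(q)\ \ (q\hbox{ active}).
\end{equation}

Define the loss $L(s,d)=sg(\lambda)+\lambda\cdot d-V(s,d)$ and $L_n=L(n,d_n)$.
The static rule shows that $L_n\le C_M\sqrt n$. By the recursion for $V$,
\begin{equation}\label{lossmart}
\sum_{r>s}\ell_r+L(s,D_s)
\end{equation}
is a martingale with increments bounded by $C_M$. It starts at $L_n$ and ends at
$\sum_s\ell_s+\lambda\cdot D_0$.

Write $\bar F_q(p)=\pr[Q=q,P>p]$ and
\[
Y_s=D_s-sb=Y_n+N_s+\sum_{r>s}a_r,\qquad
a_s=\sum_q\big[\bar F_q(\lambda\cdot q)-\bar F_q(\lambda\cdot q+p_s(q))\big]q .
\]
Here $N$ is a martingale with increments bounded by $C$, and
$|a_s|\le C\sqrt{\ell_s}$. Let $a_s^\circ$ be the part of $a_s$ that comes from
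active bundles. The martingale $N_{n-\lfloor nt\rfloor}-\sqrt nW^n(t)$ has
variance at most $C\sum_{s,q}\ex\pi_s(q)\le C\sqrt{nL_n}$. Hence
\begin{equation}\label{noise}
\ex\sup_t\big|n^{-1/2}N_{n-\lfloor nt\rfloor}-W^n(t)\big|^2\to0 .
\end{equation}

\begin{lem}\label{reduce}
The original and auxiliary values at $(n,d_n)$ differ by $O(n^{-10})$. With
probability $1-o(1)$, the two optimal policies make the same decisions in all
periods.
\end{lem}
\proof
By Azuma's inequality for (\ref{lossmart}), $\sum\ell_s\le n^{2/3}$ except with
probability smaller than every power of $n$. By (\ref{dev}) and Azuma's
inequality again, the auxiliary policy then uses $n\bar q+o(n)$ of the original
resources, with the same kind of exception. Stop it if a slack resource would be
overdrawn. The result is feasible in the original problem and earns at least the
auxiliary value minus $O(n^{-10})$. The original value exceeds the auxiliary one
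by at most $n\ex(P-M)^+=O(n^{-10})$.

So the stopped policy is $O(n^{-10})$-optimal in the original problem. Its
suboptimality is the expected sum, over its non-optimal decisions, of the
distance from $P$ to the optimal threshold. The densities are bounded, so a
distance below $n^{-5}$ occurs with probability $O(n^{-4})$. By Markov's
inequality, a non-optimal decision at a larger distance has probability
$O(n^{-5})$. $\Box$

\medskip
The next lemma says that a supermartingale which stays small has small total
variation.

\begin{lem}\label{var}
Let $Z_0,\dots,Z_n$, $n\ge2$, be a supermartingale with $|Z_i|\le B$, where
$B\ge1$. With $\Theta=1+\sum_i\ex Z_i^2$,
\[
\sum_i\ex|Z_{i+1}-Z_i|\le CB\sqrt\Theta\,\log^2n .
\]
\end{lem}
\proof
Fix $i<j$ and let $z=\ex|Z_i|+\ex|Z_j|$. In the Doob decomposition on $[i,j]$,
the compensator has mean at most $z$ and the martingale has $L^1$ norm at most
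$2z$. Burkholder's weak type inequality \cite{burk} states that the square
function $S$ of a martingale with $L^1$ norm at most $2z$ satisfies
$\pr[S>v]\le6z/v$. Since $S\le3B\sqrt n$, we get $\ex S\le B/n+Cz\log n$. By
Cauchy--Schwarz, the expected variation on $[i,j]$ is at most
$B/\sqrt n+Cz\sqrt{j-i}\,\log n$.

For each $l\ge0$ with $2^{l+1}\le n/2$, and each end of $[0,n]$, choose an index
at distance in $[2^l,2^{l+1})$ from that end with $\ex Z_i^2\le2^{-l}\Theta$.
These indices cut $[1,n-1]$ into $O(\log n)$ intervals, each with
$z\sqrt{j-i}\le C\sqrt\Theta$. The first and last steps contribute at most $4B$.
$\Box$

\medskip
For $y\in\Z^m$ define
\[
\Delta_s(y)=V(s,D_s+y)-V(s,D_s)-\lambda\cdot y,\qquad
\sigma_s(y)=\ex_s|\Delta_{s-1}(y)-\Delta_s(y)| .
\]
A seller holding $D_s+y$ can copy the decision made at $D_s$. Therefore
$\Delta_s(y)$ is a supermartingale, bounded by $C_M$ for fixed $y$. Expanding the
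square of its increments gives
\begin{equation}\label{qv}
\ex_s\sum_{r\le s}\sigma_r(y)^2\le C_M .
\end{equation}

Its jumps measure the failure of additivity. Call $q$ \emph{sold} if
$\bar F_q(\lambda\cdot q)>0$; active bundles are sold. Put
$\delta_s(y)=V(s-1,D_s+y)-V(s-1,D_s)-\lambda\cdot y$. Then $\Delta_{s-1}(y)$
equals $\delta_s(y)$ if no request arrives, and equals $\delta_s(y-q)+p_s(q)$ if
$q$ is accepted. The first event has probability $\theta_0$. For sold $q$, the
second has probability at least $\bar F_q(\lambda\cdot q)/2$ unless
$\ell_s(q)\ge c$. Hence
\[
|\Delta_s(y)-\delta_s(y)|\le C\sigma_s(y),\qquad
|\delta_s(y)-\delta_s(y-q)-p_s(q)|\le C\sigma_s(y)+C_M\ell_s(q).
\]
Let $y=\sum z_qq$ be a fixed integer combination of sold bundles. Adding or
removing one bundle at a time, we obtain
\begin{equation}\label{add}
\Big|\Delta_s(y)-\sum_qz_qp_s(q)\Big|\le
C_M\Big(\sum_{y'\in F}\sigma_s(y')+\sum_{q:z_q\ne0}\ell_s(q)\Big),
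\end{equation}
where $F$ is the finite set of partial sums.

\begin{lem}\label{mart}
Let $A=\ex\sum_s\sum_{q\ \rm active}\ell_s(q)$, and fix a finite set
$F_0\subset\Gamma$. There are adapted $\nu_s\in\mathcal S$ and $\zeta_s\ge0$,
$1\le s\le n$, with
\[
\sum_s\ex\zeta_s\le\ep_n:=C_M\big(A+\sqrt{1+A}\,\log^2n\big),
\]
such that, for active $q$, $y\in F_0$ and $1\le r\le s$,
\[
|p_s(q)-\nu_s\cdot q|,\ \ |\Delta_s(y)-\nu_s\cdot y|,\ \ |a^\circ_s-H\nu_s|\ \le\zeta_s,
\qquad |\ex_s\nu_r-\nu_s|\le\zeta_s+\ex_s\zeta_r .
\]
Consequently,
\begin{equation}\label{key}
\ex\Big|\,s\,a_s^\circ-\ex_s\sum_{r\le s}a_r^\circ\Big|\le C(s\,\ex\zeta_s+\ep_n).
\end{equation}
\end{lem}
\proof
For each fixed $y\in\Gamma$, (\ref{add}), (\ref{dev}) and (\ref{qv}) give
$\sum_s\ex\Delta_s(y)^2\le C_M(1+A)$. By Lemma \ref{var},
$\sum_s\ex\sigma_s(y)\le C_M\sqrt{1+A}\log^2n$. So, for combinations of active
bundles, the right side of (\ref{add}) has expected sum of order $\ep_n$.

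Choose a basis of $\mathcal S$ among the active bundles, and define $\nu_s$ by
$\nu_s\cdot q=p_s(q)$ on this basis. Every other active bundle satisfies an
integer relation with the basis, so (\ref{add}) with $y=0$ bounds
$p_s(q)-\nu_s\cdot q$. Then (\ref{add}) bounds $\Delta_s(y)-\nu_s\cdot y$. The
Lipschitz condition gives, for active $q$,
\[
\big|\bar F_q(\lambda\cdot q)-\bar F_q(\lambda\cdot q+p_s(q))-f_q(\lambda\cdot q)p_s(q)\big|
\le Cp_s(q)^2\le C_M\ell_s(q),
\]
which bounds $a_s^\circ-H\nu_s$. The inequalities
$\ex_s\Delta_r(\pm q)\le\Delta_s(\pm q)$, for $q$ in the basis, bound
$(\ex_s\nu_r-\nu_s)\cdot q$ from both sides. Take for $\zeta_s$ a large multiple
of the sum of these finitely many error bounds at time $s$. Summing over $r$
gives (\ref{key}). $\Box$

\section{Second Order Approximations}\label{sec:second}

In this section $H$ is positive definite on $I\cup J$. Define
\[
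\tilde y=y_J-H_{JI}H_{II}^{-1}y_I,\qquad
R=H_{JJ}-H_{JI}H_{II}^{-1}H_{IJ},\qquad
\kappa=\tfrac12{\rm tr}(H_{II}^{-1}\Sigma_{II}),
\]
omitting terms with an empty index set. The matrix $R$ is positive definite, and
in the auxiliary problem
\begin{equation}\label{schur}
\widetilde{Hv}=Rv_J,\qquad v\cdot Hv=(Hv)_I\cdot H_{II}^{-1}(Hv)_I+v_J\cdot Rv_J .
\end{equation}
We begin with the value function. The policy in the proof uses the familiar
device of making the inventory per remaining period a martingale
\cite{jasin,bray}, but only for the resources in $I$.

\begin{thm}\label{value}
If $H$ is positive definite on $I\cup J$, then
\[
V(n,d_n)=ng(\lambda)+\lambda\cdot d_n-\kappa\log n+O(1).
\]
\end{thm}
\proof
\emph{Upper bound on $L_n$.} For small $v$ with $v_J\ge0$, consider the
following rule. Inactive bundles are treated by the static rule. An active
bundle $q$ gets the threshold with acceptance probability
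$\bar F_q(\lambda\cdot q)-f_q(\lambda\cdot q)\,v\cdot q$. This is possible
because $\lambda\cdot q=0$ implies $v\cdot q\ge0$. The rule has drift $a=Hv$,
loss $\ell=\frac12v\cdot Hv+O(|v|^3)$ and noise covariance $\Sigma+O(|v|)$. In
this part, $Y$ and $N$ refer to a policy built from these rules.

Choose $v_s$ so that $(Hv_s)_I=-\beta_s$, where $\beta_s=Y_{s,I}/s$. Then
$\beta$ is a martingale with increments $(N_{s-1}-N_s)_I/(s-1)$.

To choose $v_{s,J}$, fix $v^\circ\ge0$ with $Rv^\circ\ge\one$, for example the
minimizer of $\frac12v\cdot Rv-\one\cdot v$ on $v\ge0$. Block $i\ge0$ runs from
$s_i=\lfloor2^{-i}n\rfloor$ to $s_{i+1}$. Let $O_i$ be the maximum of
$|\tilde N_s-\tilde N_{s_i}|$ over it, and let $z_i=2^{-i/4}\sqrt n$. Take
$v_{s,J}$ constant on each block, with sum $K\sqrt n\,v^\circ$ over block $0$ and
sum $(O_i-z_i)^+v^\circ$ over block $i+1$. Here $K$ is a constant with
$K\sqrt n\ge|\tilde Y_n|+\sum z_i$.

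Fix a small $\ep$ and then a large $s_*$. Let $\tau$ be the first time at which
$|\beta_s|>\ep$, or $s\le s_*$, or the running value of $O_i$ exceeds
$\max(z_i,\ep s_i)$. Reject everything from then on. Before $\tau$ we have
$|v_s|\le C\ep$. Also $\tilde Y_{s,j}\ge-C\ep s$, since only the excesses
$(O_i-z_i)^+$ of the last two blocks are not yet compensated. So $D_s\ge sb/2$
and every request fits.

Azuma's inequality gives $\pr[\tau\ge s]\le Ce^{-cs}+Ce^{-n^{1/4}}$. Thus the
loss after $\tau$, which is at most $C\tau$, has bounded mean. On $\{s>\tau\}$,
the expectation of $|v_s|^3$ is $O(s^{-3/2})$. Summing the covariances of the
increments of $\beta$, the expectation of $\beta_s\cdot H_{II}^{-1}\beta_s$ on
this event is at most $2\kappa/s+O(n^{-1}+s^{-3/2})$. Finally,
\[
\ex\sum_{s>\tau}|v_{s,J}|^2\le C+C\sum_i\frac{\ex O_i^4}{s_iz_i^2}
\le C+C\sum_i2^{-i/2}.
\]
By (\ref{schur}), $L_n\le\kappa\log n+C$.

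\emph{Lower bound on $L_n$.} Return to the optimal policy. Let
$\xi_s=\bar q-Q\one\{P>\lambda\cdot Q\}$ for the request seen with $s$ periods
left. Now put
\[
\beta_n=Y_{n,I}/n,\qquad \beta_{s-1}=\beta_s+\xi_{s,I}/(s-1),\qquad
v_s=(-H_{II}^{-1}\beta_s,0),
\]
and let $\tau$ be the first time at which $|\beta_s|>\ep$ or $s\le s_*$. As
before, $\ex\tau\le C$, $\ex|v_s|^3\le Cs^{-3/2}$ and
$\frac12\ex[v_s\cdot Hv_s]\le\kappa/s+O(n^{-1}+s^{-2})$.

For every small $v$ supported on $I$, the definition of $g(\lambda+v)$ gives
\[
\ell_s\ge v\cdot a_s-\big[g(\lambda+v)-g(\lambda)+v\cdot\bar q\big]
=v\cdot a_s-\tfrac12v\cdot Hv-O(|v|^3).
\]
By (\ref{dev}), also
\[
\ex_s[v_{s-1}\cdot Y_{s-1}]-v_s\cdot Y_s
=v_s\cdot a_s-\frac{2\kappa}{s-1}+O(\sqrt{\ell_s}/s).
\]
Apply the first inequality with $v=v_s/(1-s^{-1/2})$ and multiply it by
$1-s^{-1/2}$. Bound the last error term by $s^{-1/2}\ell_s+Cs^{-3/2}$. Summing
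over $s>\tau$, and using $v_n\cdot Y_n\le0$, we get
\[
\ex\sum_{s>\tau}\ell_s\ge\kappa\log n-C+\ex[v_\tau\cdot Y_\tau].
\]
For small $\ep$ we have $v_\tau\cdot Y_\tau\ge-\lambda\cdot D_\tau-C\tau$, while
$L(\tau,D_\tau)\ge\lambda\cdot D_\tau-C\tau$. Stopping (\ref{lossmart}) at $\tau$
gives $L_n\ge\kappa\log n-C$. $\Box$

\medskip
Write $a\lesssim a'$ when $a\le(\log n)^Ca'$ for large $n$. Since $\Gamma$ now
has full rank, there is an integer $k\ge1$ with $ke_j\in\Gamma$ for all $j$. We
include $\pm ke_j$ in $F_0$. By Theorem \ref{value}, $\ep_n\lesssim1$. After
adding $C\ell_s$ to $\zeta_s$, Lemma \ref{mart} holds with $a_s$ in place of
$a_s^\circ$, and (\ref{key}) becomes
\begin{equation}\label{key2}
\ex\big|sa_s+Y_s-\ex_sD_0\big|\lesssim s\,\ex\zeta_s+1,\qquad
\sum_s\ex\zeta_s\lesssim1,\qquad \ex|D_{0,I}|\lesssim1 .
\end{equation}
The last bound holds because $\ex[\lambda\cdot D_0]\le L_n$.

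\begin{lem}\label{tail}
With probability at least $1-2n^{-3}$, $\sum_s\ell_s\lesssim1$.
\end{lem}
\proof
Accepting $q$ changes $L(s-1,\cdot)$ by $p_s(q)$. So the conditional variance of
an increment of (\ref{lossmart}) is at most
$\sum_q\pr_s[q\hbox{ is accepted}]\,p_s(q)^2$. If $q$ is not sold, it is accepted
with probability at most $C\ell_s$. If $q$ is sold, then $kq\in\Gamma$, and
(\ref{add}) with $y=0$ gives $p_s(q)^2\le C_M(\ell_s+\chi_s)$. Here $\chi_s$ is a
fixed finite sum of terms $\sigma_s(y')^2$. The variance is therefore at most
$C_M(\ell_s+\chi_s)$.

For $0<\vartheta\le1/C_M$, the exponential supermartingale of (\ref{lossmart})
shows that, with probability at least $1-n^{-3}$,
\[
\vartheta\Big(\sum\ell_s-L_n\Big)\le\vartheta^2C_M\sum(\ell_s+\chi_s)+3\log n .
\]
By (\ref{qv}) and Markov's inequality, from any stopping time the sum of the
$\chi_s$ grows by a further $2C_M$ with conditional probability at most $1/2$.
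Its terms are bounded by $C_M$, so $\sum\chi_s\lesssim1$ with probability at
least $1-n^{-3}$. Take $\vartheta=1/(2C_M)$. $\Box$

\medskip
The leftover of a critical resource is not known in advance, so (\ref{key2})
does not determine its price. The next lemma supplies the missing complementary
slackness, and removes the logarithms from our estimates. Fix an integer
$r\in[n^{3/4},2n^{3/4}]$ with $\ex\zeta_r\lesssim n^{-3/4}$.

\begin{lem}\label{crit}
There is a martingale $\eta_s\in\R_+^J$, constant for $s\le r$, such that, with
$U=\tilde Y_n+\tilde N_r+R\sum_{s=1}^n\eta_s$,
\begin{gather}
\sum_{s\ge r}\ex|\tilde a_s-R\eta_s|\lesssim n^{1/4},\qquad
\ex|U-\ex_rD_{0,J}|\lesssim n^{1/4},\label{close}\\
\mathcal E:=\sum_{s=1}^n\ex[\eta_s\cdot R\eta_s]\le C,\qquad
\ex[U\cdot\eta_s]\le C(s/n)^{1/4}+o(1)\quad(s\ge r).\label{energy}
\end{gather}
\end{lem}
\proof
Put $\rho=n^{2/5}$. We have $\sum_{s\le r}|a_s|\le C(r\sum\ell_s)^{1/2}$. By
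Lemma \ref{tail} and Azuma's inequality, the event $G=\{|D_0-Y_r|\le\rho\}$ has
probability at least $1-n^{-2}$. By (\ref{key2}) and the invertibility of $H$,
it follows that $\ex(|\nu_r|-B)^+\lesssim n^{-3/4}$, where
$B=C\rho/r=O(n^{-7/20})$.

Let $j\in J$. Since $\lambda_j=0$, we have $\Delta_r(ke_j)\ge0$, so
$k\nu_{r,j}\ge-\zeta_r$. The supermartingale property gives
\[
k\nu_{r,j}\le\zeta_r-\Delta_r(-ke_j)\le\zeta_r-\ex_r\Delta_0(-ke_j)
\le\zeta_r+C_M\pr_r[D_{0,j}<k].
\]
When $Y_{r,j}>2\rho$, the last probability is at most $\pr_r[G^c]$. Therefore the
vector $\eta$ with entries
\[
\min(\nu_{r,j}^+,B)\,\one\{Y_{r,j}\le2\rho\},\qquad j\in J,
\]
satisfies $\ex|\eta-\nu_{r,J}|\lesssim n^{-3/4}$. Let $\eta_s=\ex_s\eta$. By
Lemma \ref{mart}, $\ex|\eta_s-\nu_{s,J}|\lesssim\ex\zeta_s+n^{-3/4}$ for
$s\ge r$. With (\ref{schur}) this gives the first part of (\ref{close}). The
second part follows from (\ref{key2}) at $s=r$.

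On $G$, the $j$th entry of $\eta$ vanishes unless $D_{0,j}\le3\rho$. Also
$|\eta|\le CB$ and $Bn^{1/4}=O(n^{-1/10})$. Since $\eta_s$ is a martingale,
$s\,\ex|\eta_s|^2\le C\mathcal E$. Hence
\begin{equation}\label{compl}
\ex[U\cdot\eta]\le\ex[D_{0,J}\cdot\eta]+o(1)\le C\rho|\eta_n|+o(1)
\le o(1)(1+\sqrt{\mathcal E}).
\end{equation}

Next we bound the covariance of $\eta$ with the noise. Because $\eta$ is
nonnegative, $\ex|\eta_s|\le C|\eta_n|\le C\sqrt{\mathcal E/n}$ for every $s$.
For $\max(r,s/3)\le s'<s$, H\"older's inequality and
$\|\cdot\|_{4/3}\le\|\cdot\|_1^{1/2}\|\cdot\|_2^{1/2}$ give
\[
\big|\ex[(\tilde N_{s'}-\tilde N_s)\cdot\eta]\big|
\le\|\tilde N_{s'}-\tilde N_s\|_4\,\|\eta_{s'}\|_{4/3}
\le C\sqrt s\,(\mathcal E/n)^{1/4}(\mathcal E/s)^{1/4}.
\]
Summing over dyadic blocks,
\begin{equation}\label{cov}
\big|\ex[(\tilde N_r-\tilde N_s)\cdot\eta]\big|\le C(s/n)^{1/4}\sqrt{\mathcal E},
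\qquad r\le s\le n .
\end{equation}

Now $\ex[U\cdot\eta]=\tilde Y_n\cdot\eta_n+\ex[\tilde N_r\cdot\eta]+\mathcal E$.
By (\ref{compl}), and (\ref{cov}) with $s=n$, we obtain
$\mathcal E\le C\sqrt{\mathcal E}+o(1)$. So $\mathcal E\le C$. Finally,
\[
\ex[U\cdot(\eta-\eta_s)]=\ex[(\tilde N_r-\tilde N_s)\cdot\eta]
+\sum_{1\le s'<s}\ex[(\eta_{s'}-\eta_s)\cdot R(\eta_{s'}-\eta_s)].
\]
The last sum is nonnegative, so (\ref{compl}) and (\ref{cov}) give the second
part of (\ref{energy}). $\Box$

\medskip
We can now describe the limit. For $\R^J$-valued processes on $[0,1]$, let
$\|\alpha\|^2=\ex\int_0^1\alpha\cdot R\alpha\,dt$; a subscript will restrict the
interval of integration. Define
\begin{equation}\label{steer}
\mathcal J(z)=\min\Big\{\tfrac12\|\alpha\|^2:\ \alpha\hbox{ adapted to }W,\quad
z+\tilde W(1)+R\int_0^1\alpha\,dt\ge0\ \hbox{ a.s.}\Big\},
\end{equation}
\[
w(x)=\tfrac12\,x_I\cdot H_{II}^{-1}x_I+\mathcal J(\tilde x).
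\]

\begin{thm}\label{main}
Suppose that $H$ is positive definite on $I\cup J$. Then (\ref{steer}) with
$z=\tilde x$ has a unique minimizer $\alpha^*$, and the following hold.

\noindent{\rm(a)} $(W^n,X^n)$ converges weakly to $(W,X)$, uniformly on $[0,1]$,
where
\[
dX(t)=H\nu(t)\,dt+dW(t),\qquad X(0)=x,
\]
\[
(H\nu(t))_I=-\frac{X_I(t)}{1-t},\qquad\nu_J=\alpha^*,\qquad
\nu_i=0\ \hbox{ for slack }i .
\]
In particular $X_I$ is a Brownian bridge from $x_I$ to $0$, and
$\tilde X(t)=\tilde x+\tilde W(t)+R\int_0^t\alpha^*$.

\noindent{\rm(b)} The function $w$ is continuously differentiable, and for every
$y\in\Gamma$,
\[
V(n,d_n+y)-V(n,d_n)=\lambda\cdot y-n^{-1/2}\,y\cdot\nabla w(x)+o(n^{-1/2}).
\]
If $d_n'=nb+\sqrt n\,x'+o(\sqrt n)$ and $d_n'-d_n\in\Gamma$, then
\[
V(n,d_n')-V(n,d_n)=\lambda\cdot(d_n'-d_n)+w(x)-w(x')+o(1).
\]
\end{thm}
\proof
\emph{The bridge.} Dividing (\ref{key2}) by $s$ shows that
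\[
Y_{s-1,I}=(1-1/s)Y_{s,I}+(N_{s-1}-N_s)_I
\]
up to errors whose absolute values have expected sum $\lesssim1$. The recursion
does not amplify errors. Without them its solution, for $s\ge1$, is
\[
\frac snY_{n,I}+N_{s,I}-\sum_{s'>s}\frac{s}{s'(s'-1)}N_{s',I},
\]
and the weights in the sum add up to at most one. By (\ref{noise}) and Donsker's
theorem, $X_I^n$ converges uniformly, jointly with $W^n$, to
\[
(1-t)x_I+W_I(t)-(1-t)\int_0^t\frac{W_I(v)}{(1-v)^2}\,dv .
\]
This is the solution of the bridge equation.

\emph{Limit points for the critical resources.} Let
$\alpha^n(t)=\sqrt n\,\eta_{n-\lfloor nt\rfloor}$. It is a nonnegative
martingale with $\|\alpha^n\|^2=\mathcal E\le C$ and
$\ex|\alpha^n(t)|^2\le C/(1-t)$. Write
$Z^n[\alpha]=\tilde x+\tilde W^n(1)+R\int_0^1\alpha$. By (\ref{noise}),
$U/\sqrt n-Z^n[\alpha^n]\to0$ in $L^2$. Lemma \ref{crit} thus gives, for fixed
$t<1$,
\begin{equation}\label{kkt}
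\ex\big|Z^n[\alpha^n]^-\big|\to0,\qquad
\ex\big[Z^n[\alpha^n]\cdot\alpha^n(t)\big]\le C(1-t)^{1/4}+o(1).
\end{equation}

By the energy bound, $(W^n,\int_0^\cdot\alpha^n)$ is tight. Every limit point has
the form $(W,\int_0^\cdot\alpha)$, with
$\|\alpha\|_{[0,t]}\le\limsup\|\alpha^n\|_{[0,t]}$ for each $t$. By (\ref{kkt})
it satisfies the terminal constraint in (\ref{steer}). Its restriction to $[0,t]$
is independent of the later increments of $W$. Hence
$\bar\alpha=\ex[\alpha\,|\,W]$ is adapted and feasible, and
\begin{equation}\label{pyth}
\|\alpha\|^2=\|\bar\alpha\|^2+\|\alpha-\bar\alpha\|^2 .
\end{equation}
In particular the feasible set is a nonempty closed convex subset of a Hilbert
space, so $\alpha^*$ exists and is unique.

\emph{Identification.} Choose a step process $\phi=\phi(W)$ with
$\|\phi-\alpha^*\|\le\ep$, whose values are bounded continuous functions of
finitely many past values of $W$. Let $\phi^n=\phi(W^n)$. Then
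$\limsup\ex|Z^n[\phi^n]^-|^2\le C\ep^2$. Since $\alpha^n(t)\ge0$, this and
(\ref{kkt}) imply
\[
\ex\Big[\alpha^n(t)\cdot R\int_0^1(\phi^n-\alpha^n)\Big]
\ge-\frac{C\ep}{\sqrt{1-t}}-C(1-t)^{1/4}-o(1).
\]
Split the integral at $t$. By the martingale property, the part over $[0,t]$
equals
\[
\ex\int_0^t\alpha^n\cdot R(\phi^n-\alpha^n)
\le\tfrac12\|\phi^n\|^2-\tfrac12\|\alpha^n\|_{[0,t]}^2 .
\]
The part over $[t,1]$ equals
\[
\ex\Big[\alpha^n(t)\cdot R\int_t^1\phi^n\Big]-(1-t)\,\ex[\alpha^n(t)\cdot R\alpha^n(t)]
\le C\|\phi^n\|_{[t,1]} .
\]
Letting $n\to\infty$ and then $\ep\to0$, we find
\[
\|\alpha\|_{[0,t]}^2\le\|\alpha^*\|^2+C\|\alpha^*\|_{[t,1]}+C(1-t)^{1/4}.
\]
So $\|\alpha\|\le\|\alpha^*\|$, and (\ref{pyth}) forces
$\alpha=\bar\alpha=\alpha^*$.

The last $r$ periods contribute $o(\sqrt n)$ to both $\sum\ex|a_s|$ and
$\sum\ex|\eta_s|$, by Cauchy--Schwarz. Thus (\ref{close}) gives the convergence
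of $\tilde X^n$. Both limits are functions of $W$, so the convergence is joint.
For a deleted slack resource $i$, the estimates in Lemma \ref{mart} show that its
drift is $\sum_{j\in I\cup J}H_{ij}\nu_{s,j}$, up to errors with expected sum
$\lesssim1$. Up to such errors, it is a fixed linear function of the drift on
$I\cup J$. This proves (a).

\emph{Opportunity costs.} The function $\mathcal J$ is convex. Adding the
constant $-R^{-1}h$ to $\alpha^*$ gives
\[
\mathcal J(\tilde x+h)\le\mathcal J(\tilde x)-h\cdot\ex\int_0^1\alpha^*
+\tfrac12h\cdot R^{-1}h .
\]
So $\mathcal J$ is continuously differentiable, with gradient $-\ex\int\alpha^*$.
Let $\bar\nu^n=n^{-1/2}\sum_s\ex\nu_s$. Then
$H\bar\nu^n=n^{-1/2}(\ex D_0-Y_n)+o(1)$. By (\ref{key2}) and (\ref{close}),
$(H\bar\nu^n)_I\to-x_I$ and $\bar\nu^n_J\to\ex\int\alpha^*$. That is,
$\bar\nu^n\to-\nabla w(x)$.

Include $y$ in $F_0$, and average $\Delta_n(y)\ge\ex\Delta_s(y)$ over $s$. This
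gives
\[
\sqrt n\,\Delta_n(y)\ge-y\cdot\nabla w(x)-o(1).
\]
The same inequality for the inventory $d_n+y$ and the vector $-y$ is the reverse
bound. As the sequence $d_n$ was arbitrary, the expansion is uniform for bounded
$x$. Summing it along $O(\sqrt n)$ bounded steps in $\Gamma$, following the
segment from $d_n$ to $d_n'$, gives the last statement. $\Box$

\medskip
\noindent{\bf Remark:} The covariance of $\tilde W$ is nonsingular, since
$\theta_0>0$ and the active bundles span the coordinates $I\cup J$. Adding an
adapted drift $a$ to a standard Brownian motion gives a law of relative entropy
at most $\frac12\ex\int|a|^2$, with equality for F\"ollmer's drift; see
\cite{lehec}. So $X_J(1)=\tilde X(1)\ge0$ has a density. When $J\ne\emptyset$ the
limit is therefore not Gaussian, and the optimal policy leaves order $\sqrt n$
units of every critical resource unsold.

If $J$ is a single resource and $\sigma^2={\rm Var}\,\tilde W(1)$, the same fact
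shows that $\tilde X$ is a Brownian motion conditioned to end above zero, and
\[
\mathcal J(z)=-\frac{\sigma^2}{R}\log\Phi(z/\sigma),
\]
with $\Phi$ the standard normal distribution function. For example, take $m=1$
and $b=\ex Q$. The optimal threshold of an active batch size $q$ is then
\[
\frac{q\,\sigma}{H\sqrt n}\,\frac{\Phi'(x/\sigma)}{\Phi(x/\sigma)}+o(n^{-1/2}),
\]
whereas re-solving the fluid problem gives the threshold zero for every $x>0$.

\section{Knapsack Problems with Multiple Dual Solutions}\label{sec:multi}

With several resources, the active bundles may fail to span, and the set
$\Lambda$ of minimizers in (\ref{fluid}) may have more than one point. In view of
Lemma \ref{reduce}, we take $b=\bar q$.

A vector $\mu\ge0$ belongs to $\Lambda$ exactly when, for every $q$, the density
$f_q$ has no mass between $\mu\cdot q$ and $\lambda\cdot q$. So $\Lambda$ is a
polytope, and all its points define the same static rule. It is given by
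$\mu\ge0$, by the equations $\mu\cdot q=\lambda\cdot q$ for active $q$, and by an
interval for $\mu\cdot q$ for each inactive $q$.

For a vertex $\mu$, let $\mathcal T(\mu)$ be the span of the unit vectors $e_j$
with $\mu_j=0$ and of the inactive bundles $q$ with $\mu\cdot q$ in the support
of $f_q$. Then $\mathcal S+\mathcal T(\mu)=\R^m$. Our transversality condition is
\begin{equation}\label{trans}
\mathcal S\cap\mathcal T(\mu)=\{0\}\quad\hbox{for every vertex $\mu$ of $\Lambda$.}
\end{equation}

For $z\in\R^m$, take a vertex $\mu$ minimizing $\mu\cdot z$, and let $\Psi(z)$ be
the vector of $\mathcal S$ with $z+\Psi(z)\in\mathcal T(\mu)$. By linear
programming duality, $z$ lies in $\mathcal S$ plus the span of the constraints
that are tight on the whole optimal face. So $\Psi(z)$ does not depend on the
choice of $\mu$. It is linear on each of finitely many closed convex cones, hence
Lipschitz.

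\begin{thm}\label{multi}
Suppose that $P$ is bounded, $b=\bar q$, $\Sigma$ is positive definite, and
(\ref{trans}) holds. Then $X^n$ converges weakly, uniformly on compact subsets of
$[0,1)$, to $x+W+S$, where $S(0)=0$ and
\[
\frac{dS(t)}{dt}=\frac{\ex[\Psi(x+W(1))\,|\,W(t)]-S(t)}{1-t}.
\]
\end{thm}
\proof
We first bound the value by re-solving once, an idea of \cite{rw}. A static rule
for the ratio $d/s$ gives $V(s,d)\ge s\,u(d/s)-C\sqrt s$ for $d>0$. Use our static
rule until $\lfloor\ep n\rfloor$ periods remain, and then apply this bound. The
function $u$ is Lipschitz near $b$, with directional derivative
$\min_{\mu\in\Lambda}\mu\cdot z$. Letting $n\to\infty$ and then $\ep\to0$, we get
\[
V(n,d_n)\ge nu(b)+\sqrt n\,\ex\min_{\mu\in\Lambda}\mu\cdot(x+W(1))-o(\sqrt n).
\]

Let $\Xi=Y_n+\sqrt nW^n(1)$, and let $\hat\mu$ be a vertex minimizing
$\mu\cdot\Xi$. Almost surely, the revenue of the optimal policy equals
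\[
\sum_iP_i\one\{P_i>\lambda\cdot Q_i\}+\hat\mu\cdot\Xi
-\sum_{i\ \rm deviates}|P_i-\hat\mu\cdot Q_i|-\hat\mu\cdot D_0 .
\]
The first sum has mean $nu(b)$. Comparing the two displays,
\begin{equation}\label{hind}
\ex\Big[\sum_{i\ \rm deviates}|P_i-\hat\mu\cdot Q_i|+\hat\mu\cdot D_0\Big]=o(\sqrt n).
\end{equation}
This has three consequences.

First, $\hat\mu\cdot q=\lambda\cdot q$ for active $q$. So $A=o(\sqrt n)$ and
$\ep_n=o(\sqrt n)$ in Lemma \ref{mart}.

Second, $D_0-\Xi$ is the signed sum of the bundles on which the policy deviates.
By (\ref{hind}), the deviations on inactive bundles outside $\mathcal T(\hat\mu)$
contribute $o(\sqrt n)$ in $L^1$, and so do the entries of $D_0$ with
$\hat\mu_j>0$. The active deviations add up to $\sum a_s^\circ+o(\sqrt n)$, by
the variance bound used for (\ref{noise}). Projecting on $\mathcal S$ along
$\mathcal T(\hat\mu)$ gives
\begin{equation}\label{target}
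\ex\Big|\sum_sa_s^\circ-\Psi(\Xi)\Big|=o(\sqrt n).
\end{equation}

Third, inactive bundles matter only at the end. Consider a deviation on such a
bundle when $s\ge\ep n$ and $|W^n|\le K$. By convexity, some vertex $\mu$ has
$|P-\mu\cdot Q|\ge|P-\lambda\cdot Q|\ge c$. Since $\Sigma$ is positive definite,
the central limit theorem shows that $\hat\mu=\mu$ with conditional probability
at least $c(\ep,K)>0$. By (\ref{hind}), the expected number of these deviations
is $o(\sqrt n)$. As $K$ is arbitrary,
$n^{-1/2}\sum_{s\ge\ep n}|a_s-a_s^\circ|\to0$ in probability.

It remains to find the limit of
$S^n(t)=n^{-1/2}\sum_{s>n-\lfloor nt\rfloor}a_s^\circ$. Let
$\psi(t,z)=\ex\Psi(x+z+W(1)-W(t))$. Since $\Psi$ is Lipschitz, the central limit
theorem gives
$n^{-1/2}\ex_{n-\lfloor nt\rfloor}\Psi(\Xi)=\psi(t,W^n(t))+o(1)$ uniformly.
Divide (\ref{key}) by $s$, sum over $s\ge\ep n$, and use (\ref{target}). In
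probability, uniformly for $t\le1-\ep$,
\[
S^n(t)=\int_0^t\frac{\psi(v,W^n(v))-S^n(v)}{1-v}\,dv+o(1).
\]
Gronwall's inequality and the continuous mapping theorem finish the proof.
$\Box$

\medskip
For example, let the bundles $(1,1)$, $(1,0)$ and $(0,1)$ each arrive with
probability $1/4$. Let the price of the first be uniform on $[0,1]$, and the
other prices uniform on $[2,3]$. At $b=(3/8,3/8)$ we have
$\Lambda=\{\mu\ge0:\mu_1+\mu_2=1/2\}$ and $\Psi(z)=-\min(z_1,z_2)\,(1,1)$. In the
limit, the optimal policy adjusts its sales of the joint bundle to the expected
surplus of whichever resource will turn out to be scarcer.

\end{document}
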